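\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Pol}{\mathcal P}
\newcommand{\e}{\mathrm e}
\newcommand{\dbar}{\bar\partial}
\newcommand{\dmu}{\,\mathrm d\mu}
\newcommand{\uH}{\underline H}
\newcommand{\uI}{\underline I}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\intr}{int}

\title{A metric-independent Krylov method with GMRES error bounds for matrix function actions}
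\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for the Arnoldi approximation of $f(A)b$ rest on the Euclidean field of values of $A$. Liu and Schweitzer [arXiv:2607.17819] showed for augmented matrices that another inner product can give a far smaller set, but their bound concerns the best polynomial. We construct an approximation of $f(A)b$ from $m$ Arnoldi steps and an integer delay $d\ge2$, with no further information on $A$. For every bounded operator $A$, its error is at most the contour integral of $|f|$ times the resolvent norm times the residual norm of $m-d$ steps of shifted GMRES. This holds simultaneously for all contours that enclose the spectrum and a computable set on which GMRES stagnates, provided that $f$ is holomorphic on and inside the contour. As a consequence, the method converges at the Faber rate of the field of values in any inner product, once $d$ exceeds a threshold that depends on the rate and logarithmically on the condition number of the inner product. If $d\to\infty$ and $d=o(m)$, it converges at the Bernstein--Walsh rate of the spectrum for every $f$ that is holomorphic near the polynomial hull of the spectrum. The analysis assumes exact arithmetic and exact evaluation of the integrals in the projected problem.
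\end{abstract}

\section{Introduction}\label{sect:intro}

Exponential integrators advance a stiff system $u'=Au+g(t,u)$, with $A\in\C^{n\times n}$, by applying functions of $A$ to vectors~\cite{hoos10}. Most of the work in a time step goes into sums of the form
\begin{equation}\label{eq:phi}
	\sum_{j=0}^s\varphi_j(A)b_j,\qquad \varphi_j(z)=\sum_{i=0}^\infty\frac{z^i}{(i+j)!}.
\end{equation}
Solvers such as KIOPS~\cite{grt18} obtain~\eqref{eq:phi} as the first $n$ entries of $\e^Kc$, where
\begin{equation}\label{eq:K}
	K=\begin{bmatrix}A&B\\0&J_s(0)\end{bmatrix},\qquad
	B=[b_s,\ldots,b_1],\qquad
	c=\begin{bmatrix}b_0\\e_s\end{bmatrix},
\end{equation}
and $J_s(0)$ is the nilpotent Jordan block of order $s$; see also~\cite{alhi11}. This is one instance of the problem of computing $f(A)b$ for a large nonnormal matrix, which is surveyed in~\cite{survey26}.

The usual tool is the Arnoldi approximation. Its convergence theory~\cite{bere09,holu97} is built on the field of values $\F(A)$, because this set contains the field of values of the projected matrix. For a nonnormal matrix, $\F(A)$ can be much too large, and it may contain singularities of $f$. Liu and Schweitzer~\cite{lisc26} showed that for the matrix $K$ the excess caused by $B$ disappears in a suitable inner product. They bound the error of the best polynomial approximation in terms of a metric field of values, which for a positive definite $M$ is
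\begin{equation}\label{eq:metric-fov}
	\F_M(A)=\left\{\frac{x^*MAx}{x^*Mx}\colon x\ne0\right\}.
\end{equation}
They also ask for better bounds on strongly nonnormal problems, where one would turn to pseudospectra or to other nonconvex sets. In general, such sets show that a good polynomial exists but do not tell us how to find it. A suitable $M$ is seldom known, and the Euclidean Ritz values need not lie near $\F_M(A)$. In Section~\ref{sect:example} this makes the Arnoldi approximation fail for a matrix that is similar to a Hermitian one with bounded condition number.

For linear systems the difficulty does not arise. GMRES~\cite{sasc86} minimizes over all residual polynomials, so it satisfies the bounds from every metric and every pseudospectrum at once, without knowing any of them~\cite{embr22,trem05}. Several methods bring residual minimization to matrix functions. The harmonic Arnoldi method of Frommer, G\"uttel and Schweitzer~\cite{fgs14} is analyzed for Stieltjes functions of positive real matrices. The Arnoldi-OR method of Chen, Greenbaum and Wellen~\cite{cgw23} treats a given rational function. It uses a few additional Arnoldi steps and is optimal in a norm that depends on the denominator. Closest to our work, G\"uttel and Schweitzer~\cite{gusc23} integrate shifted (sketched) GMRES iterates along a contour. These iterates are not holomorphic in the shift. The result therefore depends on the contour, which must be chosen in advance, and the resulting error bound refers to that one contour.

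The purpose of this paper is to give a method for general $f$ to which the bounds for GMRES carry over simultaneously. Its only parameter is a delay $d$ with $2\le d<m$. From $m$ Arnoldi steps we determine a compact set $D\subset\C$, which consists roughly of the shifts for which the last $d$ steps of GMRES made little progress. We then define an approximation $y_{m,d}(f)$ that is linear in $f$ and uses $f$ only on $D$. Let $r_k(\zeta)$ be the residual norm after $k$ steps of GMRES for $(\zeta I-A)x=b$. Our main result, Theorem~\ref{thm:main}, gives
\begin{equation}\label{eq:intro}
	\norm{f(A)b-y_{m,d}(f)}\le\frac1{2\pi}\int_\Gamma|f(\zeta)|\,\norm{(\zeta I-A)^{-1}}\,r_{m-d}(\zeta)\,|\mathrm d\zeta|
\end{equation}
for \emph{every} contour $\Gamma$ that encloses $D$ and the spectrum, and on and inside which $f$ is holomorphic. There is no assumption on $A$ other than boundedness. We also enclose $D$ in a set that depends only on $A$ and $d$, and this has three consequences.
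\begin{itemize}
	\item For every metric $I\le M\le\kappa^2I$, the error is at most a constant times $\kappa^2\rho^{-(m-d)}$ if $f$ is holomorphic up to the level curve $\rho>1$ of a convex set containing $\F_M(A)$. The constant depends only on $\rho$ and $\max|f|$, and $d$ must exceed a threshold that depends only on $\rho$ and $\log\kappa$ (Theorem~\ref{thm:metric}).
	\item On a region without holes that contains a pseudospectrum, and near which $f$ is holomorphic, the method satisfies for all large $d$ the same pseudospectral bound as the best polynomial of degree $m-d$ (Corollary~\ref{cor:pseudo}).
	\item If $d\to\infty$ and $d=o(m)$, the method converges for every bounded operator and every $f$ holomorphic near the polynomial hull of the spectrum, at the Bernstein--Walsh rate of that hull (Theorem~\ref{thm:spectrum}).
\end{itemize}
We are not aware of an earlier Krylov method for general $f$ that has any of these properties without being given the metric or the region.

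The construction borrows two ideas. One is to repair a smooth solution by solving a $\dbar$-equation, as in H\"ormander's approach to the corona problem~\cite{horm67}. The resulting formula resembles the Cauchy--Green functional calculus of Dyn'kin~\cite{dynk75}, except that here the resolvent, and not $f$, fails to be holomorphic. The other idea is to locate the spectrum through residual polynomials and the rectangular Hessenberg matrix, which goes back to~\cite{nrt92,neva93,totr96}. Nevanlinna~\cite{neva09} represents the resolvent outside the polynomial hull using operator norms of polynomials in $A$, which a Krylov method cannot access.

Section~\ref{sect:krylov} fixes the notation and studies the least-squares resolvent. Section~\ref{sect:method} introduces the set $D$ and the approximation, and Section~\ref{sect:error} proves~\eqref{eq:intro}. The three consequences are derived in Section~\ref{sect:bounds}, where we also return to the matrix $K$. Section~\ref{sect:example} contains the comparison with the Arnoldi approximation, and Section~\ref{sect:conclusions} concludes.

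\section{Polynomial Krylov subspaces and shifted GMRES}\label{sect:krylov}

Throughout, $A$ is a bounded linear operator on a complex Hilbert space, for example a square matrix, and $b$ is a unit vector. We write $z-A$ for $zI-A$, $\Pol_j$ for the polynomials of degree at most $j$, and $\K_j=\spn\{b,Ab,\ldots,A^{j-1}b\}$. After $m$ steps, the Arnoldi process yields orthonormal bases $V_m$ and $V_{m+1}$ of $\K_m$ and $\K_{m+1}$ with
\[
	AV_m=V_{m+1}\uH,\qquad \uH=(h_{ij})\in\C^{(m+1)\times m}.
\]
The Arnoldi approximation is $V_mf(H_m)e_1$, where $H_m$ consists of the first $m$ rows of $\uH$. If the process breaks down at a step $j\le m$, then $V_jf(H_j)e_1=f(A)b$ for every $f$ holomorphic near $\spec(A)$. In that case we return this vector, and all our error bounds hold trivially. We therefore assume that $h_{j+1,j}\ne0$ for $j\le m$. We identify $\K_m$ with $\C^m$ and $\K_{m+1}$ with $\C^{m+1}$ through the Arnoldi bases. Then $b$ becomes $e_1$, and the inclusion $\K_m\subset\K_{m+1}$ becomes the matrix $\uI=[I_m,0]^T$.

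For $z\in\C$ and $j\le m$, the GMRES iterate $x_j(z)\in\K_j$ minimizes $\norm{b-(z-A)x}$. Its residual norm and the ideal GMRES quantity~\cite{grtr94} are
\[
	r_j(z)=\min_{p\in\Pol_j,\ p(z)=1}\norm{p(A)b},\qquad
	\psi_j(z)=\inf_{p\in\Pol_j,\ p(z)=1}\norm{p(A)}.
\]
Since $1/r_j(z)$ is the norm of the functional $p(A)b\mapsto p(z)$ on $\K_{j+1}$, the function $r_j$ is positive and continuous. We fix an integer $d$ with $2\le d<m$ and put
\[
	k=m-d.
\]
Multiplying residual polynomials shows that
\begin{equation}\label{eq:submult}
	r_k(z)\le\psi_k(z)\le1,\qquad r_m(z)\le\psi_d(z)\,r_k(z).
\end{equation}

The restriction of $z-A$ to $\K_m$ is the matrix $L(z)=z\uI-\uH$. Its last $m$ rows form a nonsingular triangular matrix, so its smallest singular value $\sigma(z)$ is positive for every $z$. As observed in~\cite{totr96},
\begin{equation}\label{eq:sigma}
	\frac1{\sigma(z)}\le\norm{(z-A)^{-1}},\qquad z\notin\spec(A).
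\end{equation}
To fix a scale, we set
\[
	z_0=h_{11},\qquad R=\norm{\uH-z_0\uI},\qquad \ell(z)=R+|z-z_0|,\qquad \Delta=\min_{a\in\C}\norm{A-a}.
\]
For every $a$ we have $|z_0-a|=|b^*(A-a)b|\le\norm{A-a}$. Hence
\begin{equation}\label{eq:scale}
	0<R\le2\Delta,\qquad |z-z_0|-R\le\sigma(z)\le\ell(z).
\end{equation}

\subsection{The least-squares resolvent}

Let $P=\diag(I_{k+1},0)\in\C^{m\times m}$ be the orthogonal projector from $\K_m$ onto $\K_{k+1}$, and define
\begin{equation}\label{eq:Y}
	Y(z)=L(z)^\dagger\,\uI P\in\C^{m\times m},\qquad L(z)^\dagger=\bigl(L(z)^*L(z)\bigr)^{-1}L(z)^*.
\end{equation}
For $w\in\K_{k+1}$, the vector $Y(z)w$ is the least-squares solution in $\K_m$ of $(z-A)x=w$. In particular, $Y(z)b=x_m(z)$. The function $Y$ is smooth on all of $\C$, it satisfies $\norm{Y(z)}\le1/\sigma(z)$, and $zY(z)\to P$ as $z\to\infty$. The next lemma shows that $Y$ is nearly holomorphic wherever GMRES makes progress. We write $\dbar=\partial/\partial\bar z$.

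\begin{lemma}\label{lem:dbar}
For all $z\in\C$ and $u\in\K_k$,
\begin{equation}\label{eq:annihilate}
	Y(z)(z-A)u=u,\qquad \bigl(\dbar Y(z)\bigr)(z-A)u=0.
\end{equation}
Moreover,
\begin{equation}\label{eq:dbar-bound}
	\norm{\dbar Y(z)}\le\frac1{\sigma(z)^2}\,\frac{r_m(z)}{r_k(z)}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\dbar L=0$ and $\dbar L^*=\uI^*$, differentiating~\eqref{eq:Y} gives
\begin{equation}\label{eq:dbar-formula}
	\dbar Y=(L^*L)^{-1}\uI^*(I-LL^\dagger)\,\uI P.
\end{equation}
For $u\in\K_k$ the vector $(z-A)u$ lies in $\K_{k+1}$, so $\uI P(z-A)u=Lu$. Now~\eqref{eq:annihilate} follows from $L^\dagger L=I$.

Let $w=q(A)b$ with $q\in\Pol_k$. Then $w-q(z)b\in(z-A)\K_k$, and therefore
\[
	\norm{(I-LL^\dagger)\uI w}=\dist\bigl(w,(z-A)\K_m\bigr)=|q(z)|\,r_m(z).
\]
By the definition of $r_k$ we have $|q(z)|\le\norm{w}/r_k(z)$. Together with $\norm{(L^*L)^{-1}}=\sigma^{-2}$ and~\eqref{eq:dbar-formula}, this proves~\eqref{eq:dbar-bound}.
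\end{proof}

\section{Stagnation-based Krylov approximation}\label{sect:method}

We define the \emph{stagnation set}
\begin{equation}\label{eq:D}
	D=\left\{z\in\C\colon\frac{r_m(z)}{r_k(z)}\ge\frac{R\,\sigma(z)^2}{6\,\ell(z)^3}\right\}.
\end{equation}
It is determined by $\uH$ and $d$. By~\eqref{eq:scale} and~\eqref{eq:dbar-bound}, the threshold ensures that
\begin{equation}\label{eq:outside}
	r_m(z)\le\frac{r_k(z)}6
	\quad\text{and}\quad
	\norm{\dbar Y(z)}\le\frac{R}{6\,\ell(z)^3}
	\qquad\text{for }z\notin D.
\end{equation}
The following lemma locates $D$ independently of $b$ and $m$.

\begin{lemma}\label{lem:location}
The set $D$ is compact, and every $z\in D\setminus\spec(A)$ satisfies
\begin{equation}\label{eq:location}
	32000\,\Delta^2\,\norm{(z-A)^{-1}}^2\,\psi_d(z)\ge1.
\end{equation}
\end{lemma}

\begin{proof}
The set is closed by continuity. Let $|z-z_0|=tR$ with $t\ge10$. Multiply the optimal residual polynomial of degree $k$ by $((\lambda-z_0)/(z-z_0))^d$, where $\lambda$ is the variable. The operator $A-z_0$ has norm $R$ on $\K_m$, so $r_m(z)/r_k(z)\le t^{-d}\le t^{-2}$. By~\eqref{eq:scale}, the threshold in~\eqref{eq:D} is at least $(t-1)^2/(6(t+1)^3)$. This exceeds $t^{-2}$, since $6(t+1)^3/(t^2(t-1)^2)$ is decreasing and equals $7986/8100$ at $t=10$. Hence $D$ lies in the disk $|z-z_0|<10R$.

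On $D$ we thus have $\ell(z)\le11R$, and~\eqref{eq:submult} gives
\[
	\psi_d(z)\ge\frac{r_m(z)}{r_k(z)}\ge\frac{\sigma(z)^2}{7986\,R^2}.
\]
Inserting~\eqref{eq:sigma} and $R\le2\Delta$ yields~\eqref{eq:location}.
\end{proof}

\subsection{The approximation}

Let $\mu$ be the area measure on $\C$. We collect what lies outside $D$ in the two matrices
\[
	\Theta=\frac1\pi\int_{\C\setminus D}\dbar Y(z)\dmu(z),\qquad
	Z(\zeta)=\frac1\pi\int_{\C\setminus D}\frac{\dbar Y(z)}{\zeta-z}\dmu(z).
\]

\begin{lemma}\label{lem:integrals}
For every $\zeta\notin D$,
\begin{equation}\label{eq:small}
	\norm{\Theta}\le\frac16,\qquad \norm{Z(\zeta)}\le\frac1{2\,\sigma(\zeta)},
\end{equation}
and
\begin{equation}\label{eq:pompeiu}
	\frac1\pi\int_D\dbar Y(z)\dmu(z)=P-\Theta,\qquad
	\frac1\pi\int_D\frac{\dbar Y(z)}{\zeta-z}\dmu(z)=Y(\zeta)-Z(\zeta).
\end{equation}
\end{lemma}

\begin{proof}
In polar coordinates about $z_0$,
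\[
	\frac1\pi\int_\C\frac{R}{\ell(z)^3}\dmu(z)=\int_0^\infty\frac{2Rt\,\mathrm dt}{(R+t)^3}=1,
\]
so~\eqref{eq:outside} gives $\norm{\Theta}\le1/6$. Next, $\ell(\zeta)\le\ell(z)+|\zeta-z|$ implies
\[
	\frac{\ell(\zeta)}\pi\int_\C\frac{R\dmu(z)}{\ell(z)^3|\zeta-z|}
	\le\frac1\pi\int_\C\frac{R\dmu(z)}{\ell(z)^2|\zeta-z|}+1.
\]
The last integrand is a product of two radially decreasing functions, centered at $z_0$ and at $\zeta$. By the rearrangement inequality~\cite[Thm.~3.4]{lilo01}, the integral is largest for $\zeta=z_0$, where the corresponding term equals $\int_0^\infty2R(R+t)^{-2}\,\mathrm dt=2$. Therefore $\norm{Z(\zeta)}\le3/(6\ell(\zeta))\le1/(2\sigma(\zeta))$.

On the disk $|z|\le t$ with $t>|\zeta|$, Stokes' theorem and the Cauchy--Pompeiu formula read
\begin{align*}
	\frac1\pi\int_{|z|\le t}\dbar Y\dmu&=\frac1{2\pi i}\int_{|z|=t}Y(z)\,\mathrm dz,\\
	\frac1\pi\int_{|z|\le t}\frac{\dbar Y(z)}{\zeta-z}\dmu(z)&=Y(\zeta)-\frac1{2\pi i}\int_{|z|=t}\frac{Y(z)}{z-\zeta}\,\mathrm dz.
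\end{align*}
Since $zY(z)\to P$, the right-hand sides tend to $P$ and $Y(\zeta)$ as $t\to\infty$. Splitting $\C$ into $D$ and its complement gives~\eqref{eq:pompeiu}.
\end{proof}

By Lemma~\ref{lem:integrals}, the $m\times m$ matrix
\begin{equation}\label{eq:G}
	G=I-P+\frac1\pi\int_D\dbar Y(z)\dmu(z)=I-\Theta
\end{equation}
is invertible with $\norm{G^{-1}}\le6/5$. For $f$ continuous on $D$, our approximation of $f(A)b$ is the element of $\K_m$ given by
\begin{equation}\label{eq:method}
	y_{m,d}(f)=G^{-1}\,\frac1\pi\int_Df(z)\,\dbar Y(z)\,b\dmu(z).
\end{equation}
Both integrands are given explicitly by~\eqref{eq:dbar-formula} and involve only $\uH$. The large problem enters through the $m$ Arnoldi steps and one final multiplication by $V_m$.

In~\eqref{eq:G} and~\eqref{eq:method} one may replace $D$ by any larger compact set, since Lemma~\ref{lem:integrals} and the results of Section~\ref{sect:error} use only~\eqref{eq:outside}. The contours in those results must then enclose the larger set. If that set has a piecewise smooth boundary $\Gamma_0$ and $f$ is holomorphic near it, then Stokes' theorem turns~\eqref{eq:method} into
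\[
	\left(I-P+\frac1{2\pi i}\int_{\Gamma_0}Y(z)\,\mathrm dz\right)^{-1}\frac1{2\pi i}\int_{\Gamma_0}f(z)\,x_m(z)\,\mathrm dz.
\]
The second factor is the integrated GMRES approximation of~\cite{gusc23}. The new ingredients are the choice of $\Gamma_0$ by stagnation and the first factor, which does not depend on $f$. We show next that together they make the result as accurate as the bound on any larger contour would suggest.

\section{Error analysis}\label{sect:error}

We first apply the method to the Cauchy kernel. For $\zeta\notin D$ let
\begin{equation}\label{eq:xtilde}
	\widetilde x(\zeta)=y_{m,d}\Bigl(\frac1{\zeta-\cdot}\Bigr)=G^{-1}\,\frac1\pi\int_D\frac{\dbar Y(z)\,b}{\zeta-z}\dmu(z).
\end{equation}
Unlike the GMRES iterate, $\widetilde x$ is holomorphic on $\C\setminus D$. Nevertheless, it obeys the error bound of the $k$th GMRES iterate at every shift outside $D$.

\begin{theorem}\label{thm:resolvent}
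For every $\zeta\notin D$,
\begin{equation}\label{eq:close}
	\norm{\widetilde x(\zeta)-x_m(\zeta)}\le\frac45\,\frac{r_k(\zeta)}{\sigma(\zeta)}.
\end{equation}
If in addition $\zeta\notin\spec(A)$, then
\begin{equation}\label{eq:resolvent-error}
	\norm{(\zeta-A)^{-1}b-\widetilde x(\zeta)}\le\norm{(\zeta-A)^{-1}}\,r_k(\zeta).
\end{equation}
\end{theorem}

\begin{proof}
Fix $\zeta$, and let $u=x_k(\zeta)\in\K_k$ and $w=b-(\zeta-A)u\in\K_{k+1}$, so that $\norm{w}=r_k(\zeta)$. For every $z$ we can write $b=(z-A)u+(\zeta-z)u+w$. The second identity in~\eqref{eq:annihilate} then gives
\[
	\frac{\dbar Y(z)\,b}{\zeta-z}=\dbar Y(z)\,u+\frac{\dbar Y(z)\,w}{\zeta-z}.
\]
We integrate over $D$ and use~\eqref{eq:pompeiu} and $Pu=u$ to obtain
\[
	G\,\widetilde x(\zeta)=Gu+Y(\zeta)w-Z(\zeta)w.
\]
By the first identity in~\eqref{eq:annihilate}, $u=x_m(\zeta)-Y(\zeta)w$. Substituting this and using $I-G=\Theta$, we find
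\begin{equation}\label{eq:key}
	\widetilde x(\zeta)-x_m(\zeta)=G^{-1}\bigl(\Theta\,Y(\zeta)-Z(\zeta)\bigr)w.
\end{equation}
By~\eqref{eq:small}, the norm of the right-hand side is at most $\frac65\bigl(\frac16+\frac12\bigr)\norm{w}/\sigma(\zeta)$, which proves~\eqref{eq:close}.

Finally, the error of $x_m(\zeta)$ is at most $\norm{(\zeta-A)^{-1}}\,r_m(\zeta)$, and $r_m(\zeta)\le r_k(\zeta)/6$ by~\eqref{eq:outside}. Combining this with~\eqref{eq:close} and~\eqref{eq:sigma} gives~\eqref{eq:resolvent-error}, since $\frac45+\frac16<1$.
\end{proof}

By a \emph{region} we mean the closure of a bounded open set whose boundary consists of finitely many disjoint rectifiable Jordan curves. A region need not be connected, and its boundary carries the positive orientation.

\begin{theorem}\label{thm:main}
We have $y_{m,d}(q)=q(A)b$ for all $q\in\Pol_k$, where $k=m-d$. Let $\Omega$ be any region whose interior contains $D\cup\spec(A)$, and let $f$ be holomorphic in a neighborhood of $\Omega$. Then
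\begin{equation}\label{eq:main}
	\norm{f(A)b-y_{m,d}(f)}\le\inf_{q\in\Pol_k}\frac1{2\pi}\int_{\partial\Omega}|f(\zeta)-q(\zeta)|\,\norm{(\zeta-A)^{-1}}\,r_k(\zeta)\,|\mathrm d\zeta|.
\end{equation}
\end{theorem}

\begin{proof}
For $q\in\Pol_k$ and every $z$ we have $q(z)b-q(A)b\in(z-A)\K_k$. By~\eqref{eq:annihilate}, $q(z)\,\dbar Y(z)\,b=\dbar Y(z)\,q(A)b$. Integration over $D$ gives $G\,y_{m,d}(q)=(P-\Theta)q(A)b=G\,q(A)b$, which is the first claim.

Now insert Cauchy's formula for $f$ on $\partial\Omega$ into~\eqref{eq:method}. The compact sets $D$ and $\partial\Omega$ are disjoint, so the two integrals may be interchanged. With the Cauchy integral for $f(A)$, this yields
\[
	f(A)b-y_{m,d}(f)=\frac1{2\pi i}\int_{\partial\Omega}f(\zeta)\bigl((\zeta-A)^{-1}b-\widetilde x(\zeta)\bigr)\,\mathrm d\zeta.
\]
By the first claim, the left-hand side does not change when $f$ is replaced by $f-q$. The bound~\eqref{eq:main} now follows from~\eqref{eq:resolvent-error}.
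\end{proof}

Taking $q=0$ gives~\eqref{eq:intro}. The region $\Omega$ appears only in the bound and not in the method, so it can be optimized afterwards. The residual $r_k$ is the actual one for the given $b$. Any gain that GMRES draws from the starting vector or from superlinear convergence is therefore retained.

\section{Convergence bounds}\label{sect:bounds}

By Lemma~\ref{lem:location} and~\eqref{eq:submult}, bounds on the resolvent and on $\psi_j$ serve two purposes. They show that $D$ lies inside a given region, and they bound the integrand in~\eqref{eq:main}.

\subsection{Metric field of values}

Let $\Omega$ be a compact convex set with more than one point. Let $\Phi$ map its exterior conformally onto $|w|>1$ with $\Phi(\infty)=\infty$, and for $\rho>1$ let $\Omega_\rho=\Omega\cup\{\zeta\notin\Omega\colon|\Phi(\zeta)|\le\rho\}$. We use two known facts on the Faber polynomials $F_j\in\Pol_j$ of $\Omega$, $j\ge1$. First, $|F_j-\Phi^j|\le1$ outside $\Omega$~\cite{kopo67}. Second, $\norm{F_j(T)}\le2$ for every Hilbert space operator $T$ with $\F(T)\subseteq\Omega$~\cite{beck05}.

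\begin{theorem}\label{thm:metric}
Let $I\le M\le\kappa^2I$, and let $\Omega\supseteq\F_M(A)$ be compact, convex and not a single point. Let $\rho>1$ and $\eta=1-1/\rho$, and let $f$ be holomorphic in a neighborhood of $\Omega_\rho$. If
\begin{equation}\label{eq:delay}
	\rho^d\ge10^8\,\kappa^5\eta^{-4},
\end{equation}
then $D\subset\intr\Omega_\rho$ and
\begin{equation}\label{eq:metric-bound}
	\norm{f(A)b-y_{m,d}(f)}\le\frac{12\,\kappa^2}{\eta}\,\rho^{-(m-d)}\max_{\zeta\in\Omega_\rho}|f(\zeta)|.
\end{equation}
\end{theorem}

\begin{proof}
The operator $T=M^{1/2}AM^{-1/2}$ has $\F(T)=\F_M(A)$, and the similarity has condition number at most $\kappa$. Hence $\spec(A)\subseteq\Omega$, and for $\zeta\notin\Omega$,
\begin{equation}\label{eq:metric-facts}
	\norm{(\zeta-A)^{-1}}\le\frac{\kappa}{\dist(\zeta,\Omega)},\qquad
	\psi_j(\zeta)\le\min\Bigl\{1,\frac{2\kappa}{|\Phi(\zeta)|^j-1}\Bigr\}\le\frac{3\kappa}{|\Phi(\zeta)|^j}.
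\end{equation}
For the second bound we used the polynomial $F_j/F_j(\zeta)$.

Let $\Psi=\Phi^{-1}$, and let $\gamma$ be the logarithmic capacity of $\Omega$. It is classical that $\diam\Omega\le4\gamma$ and $|\Psi'(w)|\ge\gamma(1-|w|^{-2})$; see~\cite{pomm75}. Koebe's one-quarter theorem, applied to $\Psi$ on the disk of radius $|w|-1$ about $w$, gives for $|w|\ge\rho$
\begin{equation}\label{eq:koebe}
	\dist(\Psi(w),\Omega)\ge\tfrac14(|w|-1)|\Psi'(w)|\ge\tfrac14\gamma\eta^2.
\end{equation}
The norm of an operator is at most twice its numerical radius, so for $a\in\Omega$ we have $\Delta\le\kappa\norm{T-a}\le2\kappa\diam\Omega\le8\kappa\gamma$. Thus, when $|\Phi(z)|\ge\rho$, the left-hand side of~\eqref{eq:location} is at most
\[
	32000\cdot64\kappa^2\gamma^2\cdot\frac{16\kappa^2}{\gamma^2\eta^4}\cdot\frac{3\kappa}{\rho^d}<\frac{10^8\kappa^5}{\eta^4\rho^d}\le1.
\]
By Lemma~\ref{lem:location}, $D\subset\intr\Omega_\rho$.

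We may now apply Theorem~\ref{thm:main} on $\Omega_\rho$ with $q=0$. On the boundary, $r_k\le3\kappa\rho^{-k}$ by~\eqref{eq:submult} and~\eqref{eq:metric-facts}. The first inequality in~\eqref{eq:koebe} gives
\[
	\frac1{2\pi}\int_{\partial\Omega_\rho}\norm{(\zeta-A)^{-1}}\,|\mathrm d\zeta|
	\le\frac1{2\pi}\int_{|w|=\rho}\frac{4\kappa}{\rho-1}\,|\mathrm dw|=\frac{4\kappa}\eta,
\]
and~\eqref{eq:metric-bound} follows.
\end{proof}

The rate in~\eqref{eq:metric-bound} is that of the truncated Faber series on $\Omega$, which could only be formed if $\Omega$ were known. Here the same vector $y_{m,d}(f)$ satisfies the bound for all $M$, $\Omega$ and $\rho$ that are compatible with~\eqref{eq:delay}. The choice $d=\lfloor m/2\rfloor$ requires no tuning. It uses at most about twice the larger of two numbers of steps: that needed for~\eqref{eq:delay}, and the value of $m-d$ needed to make~\eqref{eq:metric-bound} small.

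\subsubsection{Specialization to the augmented matrix}

We apply the method to $K$ and $c/\norm{c}$ from~\eqref{eq:K} with $f=\exp$, multiply the result by $\norm{c}$, and keep the first $n$ entries. Denote this approximation of~\eqref{eq:phi} by $\widehat y_{m,d}$, and the exact sum by $y$. Let $\mathbb D$ be the closed unit disk.

\begin{corollary}\label{cor:phi}
Let $I\le M\le\kappa^2I$ and $\beta=\kappa\max\{1,\norm{B}\}$, and put
\begin{equation}\label{eq:enclosure}
	\Omega=\conv\bigl(\F_M(A)\cup\F(J_s(0))\bigr)+\tfrac12\mathbb D.
\end{equation}
If $\rho>1$, $\eta=1-1/\rho$ and $\rho^d\ge10^8\beta^5\eta^{-4}$, then
\[
	\norm{y-\widehat y_{m,d}}\le\frac{12\,\beta^2}\eta\,\norm{c}\,\rho^{-(m-d)}\max_{\zeta\in\Omega_\rho}|\e^\zeta|.
\]
Suppose further that $\F_M(A)\subseteq[-\alpha,0]$, that $0<\tau\le1$, and that $\lambda:=\max\{6,\log(\alpha\beta/\tau)\}\le\alpha$. Then, with $d=\lfloor m/2\rfloor$,
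\begin{equation}\label{eq:count}
	\norm{y-\widehat y_{m,d}}\le\tau\norm{c}\qquad\text{for all }m\ge18\sqrt{\alpha\lambda}+1.
\end{equation}
\end{corollary}

\begin{proof}
The metric $\widehat M=\diag(M,\beta^2I_s)$ satisfies $I\le\widehat M\le\beta^2I$. The matrix $\widehat M^{1/2}K\widehat M^{-1/2}$ is block upper triangular. Its diagonal blocks are $M^{1/2}AM^{-1/2}$ and $J_s(0)$, and its off-diagonal block $M^{1/2}B/\beta$ has norm at most one. By~\cite[Prop.~5.1]{lisc26}, the field of values of such a matrix lies within $1/2$ of the convex hull of the fields of values of its diagonal blocks. Hence $\F_{\widehat M}(K)\subseteq\Omega$, and Theorem~\ref{thm:metric} gives the first bound.

In the second case, every point of~\eqref{eq:enclosure} lies within $3/2$ of $[-\alpha,0]$. We may therefore take for $\Omega$ the filled ellipse with foci $-\alpha$ and $0$ and major axis $\alpha+3=\alpha\cosh t_0$. Here $t_0\le\sqrt{6/\alpha}$. Let $t=\sqrt{\lambda/\alpha}\in[t_0,1]$ and $\rho=\e^t$. The rightmost point of $\Omega_\rho$ is
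\[
	\tfrac\alpha2\bigl(\cosh(t_0+t)-1\bigr)\le\alpha\sinh^2t\le2\lambda,
\]
and $\eta\ge t/2\ge\alpha^{-1/2}$. Since $m-d\ge d\ge9\sqrt{\alpha\lambda}$, both $\rho^d$ and $\rho^{m-d}$ are at least $\e^{9\lambda}$. Using $\alpha\beta\le\e^\lambda$ and $\lambda\ge6$, we get $10^8\beta^5\eta^{-4}\le10^8\e^{5\lambda}\le\e^{9\lambda}$, so the condition on $d$ holds. The error is then at most $12\beta^2\alpha^{1/2}\e^{-7\lambda}\norm{c}\le12\,\e^{-5\lambda}\norm{c}\le\tau\norm{c}$.
\end{proof}

For $M=I$, the set~\eqref{eq:enclosure} is the enclosure obtained in~\cite{lisc26}. Corollary~\ref{cor:phi} shows that its rate is attained by an approximation computed from the Euclidean Arnoldi data, and it allows an unknown metric for $A$ itself. It is a statement about~\eqref{eq:method} and not about the iterates of KIOPS. Without augmentation, the same proof gives~\eqref{eq:count} for $\e^Ab$, with $\beta=\kappa$ and $\norm{c}$ replaced by $\norm{b}=1$.

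\subsection{Pseudospectra and the spectrum}

Let $\Sigma$ be the polynomial hull of $\spec(A)$, that is, the spectrum together with the bounded components of its complement. Let $g$ be the Green function of $\C\setminus\Sigma$ with pole at infinity, with $g\equiv+\infty$ if $\Sigma$ has capacity zero. The following fact is classical (cf.~\cite[Chap.~3]{neva93}), and we include a proof of the uniform version that we need.

\begin{lemma}\label{lem:decay}
Let $F\subset\C$ be closed, nonempty and disjoint from $\Sigma$. Then $\sup_F\e^{-g}<1$, and for every $\theta>\sup_F\e^{-g}$ there is a constant $C$ with $\psi_j(z)\le C\theta^j$ for all $j$ and all $z\in F$.
\end{lemma}

\begin{proof}
The first claim holds because $g$ is positive and continuous on $F$ and tends to infinity with $z$. Fix $z\in F$. There are a polynomial $p$ of some degree $i\ge1$ and a number $a$ with $\max_\Sigma|p|<a<\theta^i|p(z)|$. Indeed, Fekete polynomials of $\Sigma$ of large degree have this property~\cite[sect.~5.5]{rans95}, and for finite $\Sigma$ one can take a polynomial that vanishes on $\Sigma$. The spectral radius of $p(A)$ is less than $a$, so $\norm{p(A)^l}\le C_za^l$ for all $l$. It follows that $\psi_{il}\le C_z\theta^{il}$ in a neighborhood of $z$. For $|\zeta|>\norm{A}/\theta$, monomials give $\psi_j(\zeta)\le\theta^j$. The rest of $F$ is compact and is covered by finitely many of these neighborhoods. Since $\psi_j$ is nonincreasing in $j$, the claim follows.
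\end{proof}

Let $\Lambda_\varepsilon(A)=\spec(A)\cup\{z\colon\norm{(z-A)^{-1}}>1/\varepsilon\}$ be the $\varepsilon$-pseudospectrum, and let $E_k(f,\Omega)=\min_{q\in\Pol_k}\max_\Omega|f-q|$.

\begin{corollary}\label{cor:pseudo}
Let $\Omega\supseteq\Lambda_\varepsilon(A)$ be a region with boundary length $|\partial\Omega|$, and let $f$ be holomorphic in a neighborhood of $\Omega$. If $32000\,\Delta^2\psi_d(z)<\varepsilon^2$ for all $z\notin\intr\Omega$, then
\begin{equation}\label{eq:pseudo}
	\norm{f(A)b-y_{m,d}(f)}\le\frac{|\partial\Omega|}{2\pi\varepsilon}\,E_{m-d}(f,\Omega)\max_{\zeta\in\partial\Omega}r_{m-d}(\zeta)\le\frac{|\partial\Omega|}{2\pi\varepsilon}\,E_{m-d}(f,\Omega).
\end{equation}
If $\C\setminus\Omega$ is connected, the condition on $d$ holds for all $d\ge d_0$, where $d_0$ depends only on $A$, $\Omega$ and $\varepsilon$.
\end{corollary}

\begin{proof}
The set $\Lambda_\varepsilon(A)$ is open, so $\norm{(z-A)^{-1}}\le1/\varepsilon$ on $F=\C\setminus\intr\Omega$. Lemma~\ref{lem:location} gives $D\subset\intr\Omega$, and~\eqref{eq:pseudo} follows from~\eqref{eq:main}. If $\C\setminus\Omega$ is connected, then its closure $F$ is connected, unbounded and disjoint from $\spec(A)$. It is therefore disjoint from $\Sigma$, and Lemma~\ref{lem:decay} applies.
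\end{proof}

The last expression in~\eqref{eq:pseudo} is the usual pseudospectral estimate~\cite{trem05} of $\norm{f(A)-q(A)}$ for the best polynomial $q$ on $\Omega$, with the same constant. The region may have several components. This is the situation for the sign function of a non-Hermitian matrix with eigenvalues on both sides of the imaginary axis, where every metric field of values meets that axis.

\begin{theorem}\label{thm:spectrum}
Let $A$ be any bounded operator, and let $f$ be holomorphic in a neighborhood of the polynomial hull $\Sigma$ of its spectrum. Let $d_m\to\infty$ and $d_m/m\to0$. Then $y_{m,d_m}(f)$ is defined for all large $m$ and converges to $f(A)b$ at least geometrically. If $\rho>1$ and $f$ is holomorphic in a neighborhood of $\Sigma\cup\{z\notin\Sigma\colon g(z)\le\log\rho\}$, then
\begin{equation}\label{eq:walsh}
	\limsup_{m\to\infty}\norm{f(A)b-y_{m,d_m}(f)}^{1/m}\le\frac1\rho.
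\end{equation}
\end{theorem}

\begin{proof}
Choose a region $\Omega$ in the domain of $f$ with $\Sigma\subset\intr\Omega$. Put $F=\C\setminus\intr\Omega$ and take $\theta$ with $\sup_F\e^{-g}<\theta<1$. The resolvent is bounded on $F$, and $\psi_{d_m}\to0$ uniformly on $F$ by Lemma~\ref{lem:decay}. By Lemma~\ref{lem:location}, $D\subset\intr\Omega$ for all large $m$. Theorem~\ref{thm:main} and Lemma~\ref{lem:decay} then bound the error by a constant times $\theta^{m-d_m}$. Under the second assumption, $\Omega$ can be chosen to contain the compact set $\Sigma\cup\{g\le\log\rho\}$ in its interior. Then $\sup_F\e^{-g}\le1/\rho$, and letting $\theta$ decrease to $1/\rho$ gives~\eqref{eq:walsh}.
\end{proof}

The right-hand side of~\eqref{eq:walsh} is the Bernstein--Walsh rate for polynomial approximation on $\Sigma$. Nonnormality affects only the constants. The hull cannot be replaced by the spectrum, for this or any other polynomial method. For the bilateral shift $A$ and a canonical basis vector $b$, the vector $A^{-1}b$ is orthogonal to every $\K_m$.

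\section{A model example}\label{sect:example}

We illustrate that the Arnoldi approximation itself does not satisfy a bound like~\eqref{eq:count}, even for bounded $\kappa$. The example prescribes Ritz values through a triangular change of basis, in the spirit of~\cite{dume12}.

\begin{proposition}\label{pro:example}
For all $\alpha\ge16$ and $n>\alpha/16$ there are $A\in\mathbb R^{n\times n}$ and a metric $I\le M\le576^2I$ with $\F_M(A)\subseteq[-\alpha,0]$ such that, for $b=e_1$,
\[
	\norm{\e^Ab-V_m\e^{H_m}e_1}\ge\frac{\e^{\alpha/16}}{24}-24\qquad\text{for all }1\le m\le\alpha/16.
\]
\end{proposition}

\begin{proof}
Let $T$ be the $n\times n$ matrix with ones on the first sub- and superdiagonal and zeros elsewhere. The polynomials $u_0=1$, $u_1=x$, $u_{j+1}=xu_j-u_{j-1}$ satisfy $u_j(T)e_1=e_{j+1}$ for $j<n$. For $x\ge2$ they satisfy $0<u_j(x)\le x\,u_{j-1}(x)$. Define monic polynomials by $p_0=1$ and
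\[
	p_j=u_j-5u_{j-1}\quad(j\text{ odd}),\qquad p_j=u_j+3p_{j-1}\quad(j\text{ even}).
\]
The matrix whose columns hold the coefficients of $p_0,\ldots,p_{n-1}$ in the basis $u_0,\ldots,u_{n-1}$ is $Q=(I-5N_1)(I+3N_2)$. Here $N_1$ and $N_2$ have ones in the positions $(j,j+1)$ for odd and even $j$, respectively, and zeros elsewhere. Since $N_1^2=N_2^2=0$, both $\norm{Q}$ and $\norm{Q^{-1}}$ are at most $24$. Put
\[
	A_0=Q^{-1}TQ,\qquad A=\tfrac\alpha4(A_0-2I),\qquad M=24^2Q^*Q.
\]
Then $I\le M\le576^2I$ and $\F_M(A)\subseteq[-\alpha,0]$. Since $Qe_1=e_1$, we also have $\norm{\e^Ab}\le24$.

We have $p_j(A_0)e_1=e_{j+1}$, so the Arnoldi vectors are $e_1,e_2,\ldots$, and $H_m=\frac\alpha4(A_{0,m}-2I)$, where $A_{0,m}$ is the leading $m\times m$ block of $A_0$. Every zero $\theta$ of $p_m$ is an eigenvalue of $A_{0,m}$, with left eigenvector $v=[p_0(\theta),\ldots,p_{m-1}(\theta)]$.

At $x=5/2$ we have $p_j\le-\frac52u_{j-1}\le-u_j<0$ for odd $j$. For even $j\ge2$ it follows that $p_j\le\frac52u_{j-1}-3u_{j-1}<0$. Hence $p_m$ has a real zero $\theta>5/2$ for every $m\ge1$. The corresponding $v$ satisfies $ve_1=1$ and $\norm{v}\le24\bigl(\sum_{j<m}\theta^{2j}\bigr)^{1/2}\le24\,\theta^m$. Since $\log\theta\le2(\theta-2)$, we obtain for $m\le\alpha/16$
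\[
	\norm{\e^{H_m}e_1}\ge\frac{|v\,\e^{H_m}e_1|}{\norm{v}}
	\ge\frac{\e^{\alpha(\theta-2)/4}}{24\,\theta^m}
	\ge\frac{\e^{\alpha(\theta-2)/8}}{24}
	\ge\frac{\e^{\alpha/16}}{24}.
\]
The triangle inequality completes the proof.
\end{proof}

For a fixed tolerance $\tau$ and large $\alpha$, the Arnoldi approximation thus needs more than $\alpha/16$ steps on this example. From the same Hessenberg matrices, the approximation~\eqref{eq:method} with $d=\lfloor m/2\rfloor$ reaches the tolerance after $O\bigl(\sqrt{\alpha\log(\alpha/\tau)}\bigr)$ steps, by the unaugmented form of~\eqref{eq:count}.

\section{Conclusions}\label{sect:conclusions}

We have constructed a Krylov approximation of $f(A)b$ whose error is controlled by shifted GMRES residuals. The bound holds on every contour that encloses the spectrum and the stagnation set, as long as $f$ is holomorphic on and inside it; see Theorem~\ref{thm:main}. The proof rests on two observations. The least-squares resolvent is nearly holomorphic where GMRES makes progress, and one $m\times m$ linear solve compensates for the remaining defect; see Lemma~\ref{lem:dbar} and~\eqref{eq:key}.

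Thus a favorable metric, of the kind found in~\cite{lisc26} for the augmented matrix, can be exploited without being known. The price is a delay that, for a given rate, grows logarithmically with the condition number of the metric; see Theorem~\ref{thm:metric}. With a sufficiently long delay, pseudospectra and the polynomial hull of the spectrum can take the place of the field of values; see Corollary~\ref{cor:pseudo} and Theorem~\ref{thm:spectrum}.

These results count matrix--vector products in exact arithmetic, and the constants have not been optimized. The projected problem is more expensive than the evaluation of $f(H_m)$, since it requires locating $D$ and computing two integrals. We have not analyzed quadrature or rounding errors, and we report no numerical experiments. An efficient implementation remains to be developed, and we do not know whether the delay can be shortened substantially.

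\end{document}
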